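\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\rimp}{\Rightarrow}
\newcommand{\signs}{~\mathit{sig}~}
\newcommand{\assents}{~\mathit{assents}~}
\newcommand{\entails}{\rightarrowtail}
\newcommand{\prov}{\twoheadrightarrow}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Eval}{\mathsf{Eval}}
\newcommand{\Obf}{\mathsf{Obf}}
\newcommand{\Run}{\mathsf{Run}}
\newcommand{\Seal}{\mathsf{Seal}}
\newcommand{\Open}{\mathsf{Open}}
\newcommand{\pp}{\mathit{pp}}
\newcommand{\pk}{\mathit{pk}}
\newcommand{\sk}{\mathit{sk}}
\newcommand{\pat}{\mathit{pat}}
\newcommand{\sem}[1]{[\![#1]\!]}

\title{Self-Completing Counterparts and the Completeness of the
Coinductive Logic of Encryption, from LWE}
\author{Claude}
\date{Autonomous unpublished manuscript}

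\begin{document}
\maketitle

\begin{abstract}
Suppose that each party to a contract says ``I agree provided that the others
do''. Transcribed directly into van der Meyden's logic of contract signature,
such statements yield a least fixed point, and hence no contract. The paper
shows that, assuming the hardness of learning with errors (LWE), cryptography
can enforce the greatest fixed point instead. Given public keys, a public
random string and a polynomial size bound, parties can independently issue
signatures subject to monotone conditions on other signatures. From a fixed
collection of correctly formed counterparts of this kind, anyone can compute
the ordinary signatures in the greatest fixed point in polynomial time.
Counterparts whose conditions fail could have been produced without any
signing key, so they are no evidence of willingness to contract. The same
construction settles, under LWE, the completeness of Micciancio's coinductive
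logic of encryption for expressions with independent keys and arbitrary key
cycles: two expressions are indistinguishable in every IND-CPA secure
implementation if and only if their greatest fixed point patterns agree up to
renaming. A single implementation, with no setup, separates all inequivalent
pairs.
\end{abstract}

\section{Introduction}

Promises that are conditional on one another are an old difficulty in the law
of contract, discussed already in \emph{Kingston v Preston} (1773). The
difficulty arises at the moment of signature, since no party wishes to be the
only one to have signed. Parties who meet in person can sign together. Parties
who sign separate copies at a distance, or ``in counterparts'', commonly leave
their signatures with a lawyer, to be released when all have arrived.

Van der Meyden \cite{Mey21} gave a logical analysis of signature in
counterparts. He observed that the obvious symmetric statements, in which each
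party agrees to the terms if the other does, fail to form a contract. His
remedy is a self-referential text, which says that the terms hold if all
parties sign that very text. A court can deduce a meeting of the minds from
the signed copies. He also pointed to two matters that this leaves unresolved.
One is that a lone signed copy proves its signer's willingness to contract,
and so can be used in bargaining with others. The other is whether the
cryptographic messages by which signatures are exchanged can themselves be
given a declarative meaning.

We approach both matters by returning to the statements that fail. An
encryption of a key $k_A$ under a key $k_B$ is a conditional statement: it
releases $k_A$ if $k_B$ is released. The two symmetric statements therefore
correspond to a \emph{key cycle}, and their failure to form a contract
corresponds to the fact that a symbolic attacker learns nothing from such a
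cycle. In each case a least fixed point is being computed. The contracting
parties intended the greatest fixed point.

Greatest fixed points are also known in the logic of encryption. Abadi and
Rogaway \cite{AR02} justified symbolic reasoning for expressions without key
cycles. Micciancio \cite{Mic10} removed this restriction by crediting the
attacker with the greatest fixed point of its key recovery operator. The
resulting coinductive logic is sound for all encryption schemes that are
secure against chosen plaintext attack (IND-CPA). It is complete only if some
secure scheme really does give that much away. Completeness was known for
acyclic expressions \cite{Mic19}, and was extended to a larger class in 2025
\cite{Wu25}. To our knowledge, the general case has remained open.

Thus the contracting parties and the logician need the same thing, a form of
encryption in which every self-supporting collection of conditions discharges
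itself. We construct it, assuming the hardness of learning with errors (LWE).
The basic object is an \emph{envelope}, which hides a secret $x$ behind a
random release code $r$. Envelopes made independently by $n$ parties obey the
following rule:
\begin{quote}
Anyone who knows a circuit that would compute all the release codes from all
the secrets can obtain the secrets.
\end{quote}
Opening takes polynomial time, for polynomially many parties. The construction
uses a public random string, and polynomial bounds on $n$ and on the depth of
the circuit are fixed in advance (Theorem~\ref{thm:env}). We draw three
consequences, all under LWE.

First, counterparts can complete themselves, with no lawyer, court or
blockchain (Theorem~\ref{thm:cpt}). For a fixed collection of monotone
conditions, of size within the chosen bound, correctly formed counterparts
yield exactly the signatures in the greatest fixed point. The remaining
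counterparts are indistinguishable from blanks that anyone can make. This is
not fair exchange: a coalition can always add its own signatures in private,
and the theorem says that it can do no more than this.

Second, the coinductive logic of \cite{Mic10} is complete for all expressions
(Theorem~\ref{thm:complete}). Keys in this logic are independent, and
expressions are fixed as the security parameter grows. One IND-CPA symmetric
scheme, with a suitable encoding of pairs and no setup, distinguishes every
pair of expressions that the logic distinguishes. In this sense, the
declarative meaning that IND-CPA security gives to a ciphertext is exactly
that of a contractual proviso.

Third, for public key encryption with a public random string, recovery of the
greatest fixed point takes time polynomial in the number of keys, up to a
bound fixed in advance (Theorem~\ref{thm:pke}). For example, there is a scheme
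secure against chosen ciphertext attack in which users who publish encrypted
shares of their keys for one another thereby publish all the keys.

Section~\ref{sec:cond} defines conditional signatures and their two fixed
points, and Section~\ref{sec:tools} lists the cryptographic results that we
use. Envelopes are constructed in Section~\ref{sec:env} and applied to
counterparts in Section~\ref{sec:cpt}. Section~\ref{sec:logic} recalls the
logic of encryption, and Section~\ref{sec:complete} proves it complete.
Earlier work is discussed in Section~\ref{sec:related}, and open questions in
Section~\ref{sec:concl}. Three supporting propositions are proved in an
appendix.

\section{Conditional Signatures} \label{sec:cond}

An \emph{atom} is a pair $a=(A,t)$, standing for the signature of agent $A$ on
text $t$. A \emph{condition} $\gamma$ is a formula built from atoms using
gates ``at least $k$ of the following $m$ hold'', where $1\le k\le m$.
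Conjunction and disjunction are special cases. We write $X\models\gamma$ if
$\gamma$ holds when $X$ is the set of true atoms. A \emph{clause}
$\gamma\prov a$, with \emph{head} $a=(A,t)$, is read ``$A$ signs $t$ provided
that $\gamma$''. The arrow is the contractual implication of Bartoletti and
Zunino \cite{BZ10}.

A \emph{record} $R=(U,\Gamma)$ consists of a finite set $U$ of atoms, signed
outright, and a finite set $\Gamma$ of clauses. Its size is the length of its
description. As in \cite{Mey21}, we reason about a static situation, in which
the record is given. On sets of atoms of $R$, define
\[
F_R(X)=U\cup\{a \mid (\gamma\prov a)\in\Gamma \text{ and } X\models\gamma\}.
\]
This operator is monotone. Let $\mu_R$ and $\nu_R$ be its least and greatest
fixed points. Intuitively, $\mu_R$ is what can be signed one signature at a
time, while $\nu_R$ is the largest set of signatures that can be released
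together without violating anyone's proviso.

\begin{example} \label{ex:three}
Let $a,b,c$ be the signatures of three parties on a contract. Take
$U=\emptyset$ and the clauses
\[
b\land c\prov a,\qquad c\land a\prov b,\qquad a\land b\prov c.
\]
Then $\mu_R=\emptyset$ and $\nu_R=\{a,b,c\}$. If any one clause is removed,
$\nu_R$ is empty too. \qed
\end{example}

The basic logic of \cite{Mey21} has formulas $A\signs t$ ($A$ has signed $t$),
$t\entails\phi$ ($t$ entails $\phi$) and, in our notation, $A\assents\phi$. It
extends propositional logic by making the last two normal modal operators in
$\phi$, and by the axioms
\[
\phi\entails\phi,\qquad
(A\signs t)\land(t\entails\phi)\rimp A\assents\phi,\qquad
\psi\rimp A\assents\psi,
\]
where $\psi$ has the form $B\signs t$ or $t\entails\phi$. Suppose that the
texts in $R$ are atomic propositions. Let $\gamma^*$ be the result of
replacing each atom $(B,p)$ in $\gamma$ by $B\assents p$. Let $\Phi_R$ be the
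conjunction of the formulas $A\signs p$ for $(A,p)\in U$, and
$A\signs(\gamma^*\rimp p)$ for the clauses $\gamma\prov(A,p)$. The
counterexample in \cite{Mey21} is an instance of the following.

\begin{proposition} \label{prop:lfp}
The formula $\Phi_R\rimp A\assents p$ is derivable if and only if
$(A,p)\in\mu_R$.
\end{proposition}

To reach $\nu_R$, one needs the elimination rule for contractual implication
\cite{BCDZ13}: from $\gamma\prov a$, together with a proof of $\gamma$
\emph{under the hypothesis $a$}, conclude $a$. We will implement this rule
with circuits in the role of proofs.

\section{Cryptographic Assumptions} \label{sec:tools}

The security parameter is $\lambda$. It is an implicit input to all
algorithms, and assertions are made for all sufficiently large $\lambda$. We
write $\approx$ for indistinguishability by circuits of polynomial size.
Circuits have fan-in two and unbounded fan-out. By \emph{LWE} we mean the
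assumption that learning with errors, with subexponential modulus-to-noise
ratio, is hard for circuits of polynomial size. We make no assumption of
circular security. LWE is used only through the following four consequences.

\paragraph{Pseudorandom functions.}
There is a pseudorandom function $f$ with $\lambda$-bit keys, $2\lambda$-bit
inputs and $\lambda$-bit outputs. Integer inputs are written in binary.

\paragraph{Lockable obfuscation.}
There are polynomial time algorithms $\Obf$ (randomized) and $\Run$
(deterministic) with the following properties \cite{GKW17,WZ17}; perfect
correctness is from \cite{GKVW20}. Let $P$ be a circuit with $\lambda$ output
bits, $\ell\in\{0,1\}^\lambda$ a \emph{lock}, and $s$ a string.
\begin{itemize}
\item If $P(y)=\ell$, then $\Run(\Obf(P,\ell,s),y)=s$.
\item For every $P$ and $s$, if $\ell$ is uniform and not otherwise revealed,
then $\Obf(P,\ell,s)$ is indistinguishable from the output of an efficient
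simulator that knows only the dimensions of $P$ and the length of $s$.
\end{itemize}

\paragraph{Multi-key homomorphic encryption.}
This permits computation on data encrypted under unrelated keys \cite{LTV12}.
The form below follows from \cite{CM15,MW16} by bootstrapping along a chain of
keys \cite{Gen09}. Since the independence from $D$ is important to us, we
verify it in the appendix.

\begin{proposition} \label{prop:mk}
Assume LWE. For every polynomial $N$ there are a polynomial $q$ and a constant
$\kappa$ such that, for every polynomial $D$, there is a public key encryption
scheme, using a public random string $\pp$, with these properties.
\begin{itemize}
\item[H1.] The scheme is IND-CPA secure.
\item[H2.] Let $m\le N$, let $u_i$ encrypt $x_i$ under $\pk_i$ for
$i=1,\ldots,m$, and let $C$ have depth at most $D$. A deterministic polynomial
time algorithm $\Eval$, given $C$ and the pairs $(\pk_i,u_i)$, produces a
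bitwise ciphertext $c$ such that, always,
$\Dec(\sk_1,\ldots,\sk_m;c)=C(x_1,\ldots,x_m)$.
\item[H3.] Secret keys, the one-bit ciphertexts produced by $\Eval$, and the
circuits decrypting these ciphertexts all have size at most $q$.
\item[H4.] If $C(y,x)$ has depth $\Delta\le D$, then a ciphertext as in H2 for
$C(y,\cdot)$ and $m=1$ can be computed from $(y,\pp,\pk_1,u_1)$ by an
efficiently constructible circuit of depth at most
$q+\Delta\log^\kappa\lambda$.
\end{itemize}
\end{proposition}

\paragraph{Signatures that decrypt.}
There is a signature scheme, with signatures of fixed length, in which anyone
who knows $A$'s verification key can encrypt \emph{to the atom} $(A,t)$. A
signature of $A$ on $t$ decrypts such ciphertexts, except with negligible
probability. For each fixed $t$, an adversary with signatures on other texts
can neither distinguish encryptions to $(A,t)$ of equally long messages nor
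forge a signature on $t$. This is identity-based encryption, with identity
keys serving as signatures, as observed by Naor (see \cite{BF01}). It exists
under LWE \cite{CHKP10,ABB10}. Any such scheme will do, and we do not modify
it.

\section{Envelopes} \label{sec:env}

Intuitively, an envelope with content $x$ and release code $r$ represents the
formula $r\prov x$.

\begin{theorem} \label{thm:env}
Assume LWE, and let $N$ and $D$ be polynomials. There are polynomial time
algorithms $\Seal$ (randomized) and $\Open$ (deterministic), using a public
random string $\pp$, with the following properties.
\begin{itemize}
\item[E1.] If $x,x'$ have the same polynomial length and
$r\in\{0,1\}^\lambda$ is uniform, then
$(\pp,\Seal(x,r))\approx(\pp,\Seal(x',r))$.
\item[E2.] Let $n\le N$, and let $E_i$ be any output of $\Seal(x_i,r_i)$ for
$i=1,\ldots,n$. If $C$ has depth at most $D$ and
$C(x_1,\ldots,x_n)=(r_1,\ldots,r_n)$, then
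\[
\Open(C,E_1,\ldots,E_n)=(x_1,\ldots,x_n).
\]
\end{itemize}
\end{theorem}

For one party, the idea is that of \cite{GKW17,WZ17}. Encrypt $x$
homomorphically, and obfuscate the decryption circuit, with a lock derived
from $r$. Evaluating $C$ under the encryption produces an input that opens the
lock. For several parties, one could open the second envelope under the
encryption of the first, the third under that of the second, and so on. But
each level multiplies the cost by a polynomial in $\lambda$, so this handles
only constantly many parties.

Instead, we make all the hypotheses at once, and discharge them one at a time.
The result of each discharge is stored in a new multi-key ciphertext, whose
size does not depend on the work already done.

\begin{proof}
\emph{Parameters.} We use the scheme of Proposition~\ref{prop:mk} for $N$
keys. For a secret key $s$ and $m\le N$, let $P^m_s$ be the circuit
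\[
P^m_s(s_1,\ldots,s_{m-1},c)=\Dec(s_1,\ldots,s_{m-1},s;c),
\]
where $c$ is an evaluated encryption of $\lambda$ bits. By H3, its size is
bounded independently of the depth bound of the scheme. The same is therefore
true of a circuit computing $\Run$ on $\Obf(P^m_s,\ell,s)$. Let $q'$ be a
polynomial exceeding the combined sizes of this last circuit, a one-bit
decryption circuit, and a circuit for $f$. Now fix the depth bound of the
scheme to be $D+q'$.

\emph{Sealing.} Given $x$ and $r$, generate independent key pairs
$(\pk^m,\sk^m)$ for $m=1,\ldots,N$, and let $\sk^{N+1}$ be the empty string.
The envelope consists of the following, for each $m$:
\[
\pk^m,\qquad
u^m=\Enc(\pk^m,(x,\sk^{m+1})),\qquad
O^m=\Obf(P^m_{\sk^m},\,f_r(m),\,\sk^m).
\]
Level $m$ will be used when $m$ hypotheses remain.

\emph{Proof of E1.} The code $r$ is used only as a key for $f$, so we may
replace the locks by independent uniform strings. Each lock then occurs only
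in its own obfuscation, so we may replace each $O^m$ by a simulation. Now
$\sk^1$ is used nowhere, and by H1 we may replace $u^1$ by an encryption of
zeros. This removes the only remaining use of $\sk^2$. Continuing with
$u^2,\ldots,u^N$, we reach a distribution that depends on $x$ only through its
length.

\emph{Proof of E2.} Subscript $i$ marks the components of $E_i$. Put
$\ell_i=f_{r_i}(i)$, which is the lock of $O^i_i$, and
\[
z=(x_1,\ldots,x_n,\ell_1,\ldots,\ell_n).
\]
The algorithm computes ciphertexts $c_n,c_{n-1},\ldots,c_1$ such that
\begin{equation} \label{eq:inv}
\Dec(\sk^m_1,\ldots,\sk^m_m;\,c_m)=z.
\end{equation}
The circuit $C$, followed by $f$, computes $z$ from $x_1,\ldots,x_n$ in depth
at most $D+q'$. Evaluating it on the first components of
$u^n_1,\ldots,u^n_n$ gives $c_n$.

Suppose that $c_m$ has been computed, and let $c'_m$ be the part of it that
encrypts $\ell_m$. Let $G_m(s_1,\ldots,s_{m-1})$ be the following circuit, in
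which the known strings $c_m$ and $O^m_m$ are constants:
\begin{enumerate}
\item compute $s=\Run(O^m_m,(s_1,\ldots,s_{m-1},c'_m))$;
\item output $\Dec(s_1,\ldots,s_{m-1},s;c_m)$, decrypting all bits in
parallel.
\end{enumerate}
Its depth is at most $q'$. By (\ref{eq:inv}), we have
$P^m_{\sk^m_m}(\sk^m_1,\ldots,\sk^m_{m-1},c'_m)=\ell_m$. Thus, on input
$\sk^m_1,\ldots,\sk^m_{m-1}$, the first step returns $s=\sk^m_m$. By
(\ref{eq:inv}) again,
\[
G_m(\sk^m_1,\ldots,\sk^m_{m-1})=z.
\]
If $m>1$, these inputs are the second components of the plaintexts of
$u^{m-1}_1,\ldots,u^{m-1}_{m-1}$. Evaluating $G_m$ on those ciphertexts gives
a ciphertext $c_{m-1}$ that satisfies (\ref{eq:inv}) for $m-1$. If $m=1$, the
circuit has no inputs. We run it in the clear and obtain $z$.

By H3, each $c_m$ has length at most $q|z|$. Hence one polynomial bounds the
sizes of all the $G_m$. There are $n$ calls to $\Eval$, so the total time is
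polynomial.
\end{proof}

When $N=1$, no string needs to be shared. The sealer can choose $\pp$ and
include it in the envelope. We call the result a \emph{single envelope}, and
note two further properties for use in Section~\ref{sec:complete}.

\begin{proposition} \label{prop:single}
Single envelopes with $\lambda$-bit contents satisfy the following, for a
polynomial $q$ and a constant $\kappa$ that do not depend on $D$.
\begin{itemize}
\item[E3.] An envelope determines its content, whatever code and coins were
used to make it.
\item[E4.] From a circuit $C(y,x)$ of depth $\Delta\le D$, one can efficiently
construct a circuit $\widehat C$ of depth at most
$q+\Delta\log^\kappa\lambda$ such that $\widehat C(y,E)=x$ whenever $E$ is an
output of $\Seal(x,r)$ and $C(y,x)=r$.
\end{itemize}
\end{proposition}

\begin{proof}
If two runs of $\Seal$ give the same $\pp$, $\pk^1$ and $u^1$, then by H2,
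applied to the identity circuit, the secret key of the first run recovers the
content of both. This proves E3.

For E4, write $\Open(C(y,\cdot),E)$ as a circuit. It evaluates a circuit of
depth at most $\Delta+q'$ homomorphically, and then performs the two steps of
$G_1$, in depth at most $q'$. Apply H4 and enlarge $q$.
\end{proof}

\section{Application of Envelopes to Counterpart Signatures} \label{sec:cpt}

We can share a string $r\in\{0,1\}^\lambda$ among the leaves of a condition
$\gamma$ by applying Shamir's scheme at each gate \cite{Sha79,BL88}. Consider
the shares at the leaves labelled by atoms in $X$. They determine $r$
efficiently if $X\models\gamma$, and otherwise their distribution is
independent of $r$.

For each atom $a$, let $\sigma_a$ be a signature generated by its agent. To
issue a \emph{counterpart} for $\gamma\prov a$, this agent chooses a fresh
uniform $r$, shares it according to $\gamma$, and publishes
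\begin{itemize}
\item the clause $\gamma\prov a$,
\item the envelope $\Seal(\sigma_a,r)$, and
\item each share, encrypted to the atom that labels its leaf.
\end{itemize}
The agent needs only $\pp$ and the verification keys of those named in its own
condition. It need not know their conditions, or who else is taking part. A
\emph{blank} for the clause is made in the same way, with zeros in place of
$\sigma_a$. Anyone can make a blank.

\begin{theorem} \label{thm:cpt}
Assume LWE, and let $N$ be a polynomial. For a suitable polynomial $D$, the
following hold for every record $R=(U,\Gamma)$ of size at most $N$, fixed
independently of $\pp$ and the keys.
\begin{enumerate}
\item Given the signatures for $U$ and correctly formed counterparts for
$\Gamma$, a public polynomial time algorithm computes $\sigma_a$ for all
$a\in\nu_R$, except with negligible probability.
\item Let $Z$ be a set of corrupt agents, all of whose atoms in $R$ belong to
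$U$. Consider the view consisting of $\pp$, all verification keys, the signing
keys of $Z$, the signatures for $\nu_R$, and the counterparts for $\Gamma$. It
is indistinguishable from the view in which every counterpart whose condition
is false in $\nu_R$ is replaced by a blank. In particular, no efficient
adversary with this view can produce a signature for an atom of $R$ outside
$\nu_R$, except with negligible probability.
\end{enumerate}
\end{theorem}

\begin{proof}
For (1), compute $\nu_R$ and select the clauses whose conditions hold in it.
Since $\nu_R=F_R(\nu_R)$, each of its atoms is in $U$ or is the head of a
selected clause. Let $C$ take as inputs the contents of the selected
envelopes, and have the encrypted shares and the signatures for $U$ as
constants. It thus has a signature for every atom of $\nu_R$. It decrypts the
shares addressed to those atoms, and reconstructs the release codes of all the
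selected clauses. The size of $C$ is bounded by a polynomial in $\lambda$ and
$N$ that does not depend on the envelope scheme. Take this polynomial for $D$,
and apply E2.

For (2), let $X_0$ be the set of all atoms of $R$, and let
$X_{j+1}=F_R(X_j)$. This sequence decreases, and $X_N=\nu_R$. Let $V_j$ be the
view with blanks for the clauses whose conditions are false in $X_j$. All
conditions hold in $X_0$, so $V_0$ is the real view. It suffices to show that
$V_j\approx V_{j+1}$.

The only signatures needed to generate $V_j$ are those for $X_{j+1}$. Indeed,
this set includes $\nu_R$ and the heads of the clauses that are not yet blank.
The intermediate views below need no other signatures. Moreover, an atom
outside $X_{j+1}$ is not in $U$, so its agent is not corrupt. Encryption to
such an atom is therefore secure throughout.

Take in turn each clause whose condition holds in $X_j$ but not in $X_{j+1}$.
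Replace its encryptions to atoms outside $X_{j+1}$ by encryptions of zeros.
The remaining shares are independent of its release code, so by E1 we may
replace the content of its envelope by zeros. Then restore the encrypted
shares. The counterpart is now a blank. When all these clauses have been
treated, we have $V_{j+1}$. The total number of replacements is polynomial, so
$V_0\approx V_N$.

Finally, $V_N$ can be generated from the public keys, the corrupt signing keys
and the signatures for $\nu_R$. Signatures are publicly verifiable, so a
forger given $V_0$ would also succeed given $V_N$. It would then break the
signature scheme.
\end{proof}

The two parts match. A coalition can privately sign all its own atoms, and
obtain $\nu_R$ by part (1). By part (2), it could have simulated everything
else that it sees.

\begin{example}
For the clauses $(B,\phi)\prov(A,\phi)$ and $(A,\phi)\prov(B,\phi)$, the two
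counterparts yield ordinary signatures of both parties on $\phi$. The
corresponding statements fail in \cite{Mey21} because nobody produces a direct
signature. Here the counterparts produce both.

Alternatively, let $t$ be the self-referential contract of \cite{Mey21} for
$A_1,\ldots,A_n$, and let $A_i$ use the clause
$\bigwedge_{j\neq i}(A_j,t)\prov(A_i,t)$. Once every party has issued its
counterpart, anyone can recover all the signatures on $t$, and mutual assent
follows as in that paper. As long as one honest party has issued nothing, the
counterparts of the other honest parties are indistinguishable from blanks,
even to a coalition of all the rest. \qed
\end{example}

We remark that envelopes are needed here for the sake of part (2). To obtain
$\nu_R$ alone, each agent could publish a signature meaning ``my atom is in
$X_0$'', and encrypt a signature meaning ``my atom is in $X_{j+1}$'' under the
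signatures for stage $j$, for $N$ stages. But the first of these signatures is
just the evidence of willingness that we wished to avoid.

\section{A Logic of Encryption} \label{sec:logic}

We now turn to the meaning of ordinary ciphertexts, following
\cite{AR02,Mic10}. \emph{Expressions} are given by
\[
e ::= 0 \mid 1 \mid k \mid (e,e) \mid \{e\}_k,
\]
where $k$ ranges over key symbols. An occurrence of a key other than as a
subscript is an occurrence \emph{as data}. There is no restriction on cycles.
The \emph{shape} of an expression is obtained by replacing all bits by one
symbol and all keys by another.

For a set $T$ of keys, the \emph{pattern} $\pat(e,T)$ is obtained by replacing
each outermost subexpression $\{e'\}_k$ with $k\notin T$ by an opaque term
$[s]_k$, where $s$ is the shape of $e'$. Let $F_e(T)$ be the set of keys that
occur as data in $\pat(e,T)$.

This is an operator of the kind studied in Section~\ref{sec:cond}. An
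occurrence of $k$ as data, enclosed by encryptions under $k_1,\ldots,k_m$,
acts as a clause $k_1\land\cdots\land k_m\prov k$, and unencrypted keys make
up $U$. For instance, Example~\ref{ex:three} corresponds to the three
ciphertexts
\[
\{\{k_a\}_{k_b}\}_{k_c},\qquad
\{\{k_b\}_{k_c}\}_{k_a},\qquad
\{\{k_c\}_{k_a}\}_{k_b}.
\]
Let $\nu_e$ be the greatest fixed point of $F_e$. We write $e\cong e'$ when
$\pat(e,\nu_e)$ and $\pat(e',\nu_{e'})$ are equal up to a bijective renaming
of keys.

An \emph{implementation} consists of a symmetric encryption scheme and an
efficiently computable and invertible pairing function. For each $\lambda$,
keys must have a fixed length, and the lengths of pairs and ciphertexts must
depend only on the lengths of their components and plaintexts. The
implementation is \emph{secure} if the encryption scheme is IND-CPA secure.
The distribution $\sem{e}$ is obtained by generating an independent key for
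each key symbol and evaluating $e$, with fresh coins for each encryption.

\begin{proposition}[Micciancio \cite{Mic10}] \label{prop:sound}
If $e\cong e'$, then $\sem{e}\approx\sem{e'}$ in every secure implementation.
\end{proposition}

\section{Completeness} \label{sec:complete}

The converse of Proposition~\ref{prop:sound} needs some computational
assumption, since it implies that secure encryption exists. LWE is enough.

\begin{theorem} \label{thm:complete}
Assume LWE. There is a single secure implementation, using no shared
parameters, with the following properties.
\begin{enumerate}
\item For every fixed expression $e$, a polynomial time algorithm computes the
values of all keys in $\nu_e$ from a sample of $\sem{e}$.
\item For all fixed expressions $e\not\cong e'$, a polynomial time algorithm
distinguishes $\sem{e}$ from $\sem{e'}$ with advantage negligibly close to
$1$.
\end{enumerate}
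Consequently, $e\cong e'$ if and only if $\sem{e}\approx\sem{e'}$ in every
secure implementation.
\end{theorem}

We attach to every ciphertext an envelope containing the part of the key that
decrypts, and put the release code in another part of the key. The ability to
decrypt then does not open the envelope, but the ability to find the whole key
in a plaintext does.

There are two obstacles to a direct use of E2. The keys share no public
string, and the envelope of one key may be visible only inside a ciphertext
under another. We therefore open single envelopes recursively, as they come
into view. By E4, each level of recursion multiplies the depth by only a
polylogarithmic factor, so one depth bound serves for all expressions.

\begin{proof}
\emph{The implementation.} Take $q$ and $\kappa$ from
Proposition~\ref{prop:single}, enlarging $q$ so that it exceeds the depth of
$f$ by at least one. Use single envelopes with $D=\lambda q$.

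A key is a uniform triple $(d,r,\rho)$, where $d,r\in\{0,1\}^\lambda$ and
$\rho$ supplies coins for $\Seal$. The \emph{envelope of the key} is
$E=\Seal(d,r)$, computed with coins $\rho$. The encryption of a message $M$ is
\[
(E,\ v,\ M\oplus h),
\]
where $v\in\{0,1\}^\lambda$ is uniform and bit $i$ of $h$ is the first bit of
$f_d(v,i)$. By E1, we may replace $E$ by an envelope containing zeros, and
what remains is the usual counter mode. Hence the scheme is IND-CPA secure.
Given $d$, decryption has depth at most $q$, whatever the length of $M$.

Patterns record shapes, so we arrange that lengths reveal shapes. Bits have
length $1$. Extend $\rho$ so that the key length is $2$ modulo $4$. Encode a
pair of strings of lengths $a$ and $b$ by their concatenation, padded with
zeros to length $4((a+b)^2+a)+3$. Pad each ciphertext with zeros to four times
its length. The length of a value now determines its outermost constructor and
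the lengths of its components. By induction, it determines the shape.

\emph{Proof of (1).} Let $e$ have $n$ symbols, and write $\nu=\nu_e$ and
$L=\log^\kappa\lambda$. Let $w$ denote a sample of $\sem{e}$, in which key $k$
has the value $(d_k,r_k,\rho_k)$. For $T\subseteq\nu$, put
$d_T=(d_k)_{k\in T}$. Call a position of $e$ \emph{$T$-visible} if all the
encryptions enclosing it use keys in $T$. For fixed $e$ and $\lambda$, all
lengths and offsets are fixed. The value at a $T$-visible position can
therefore be computed from $(w,d_T)$ in depth at most $nq$.

For each $T\subseteq\nu$ we construct a circuit $R_T$ that computes the values
of all keys in $\nu$ from $(w,d_T)$, and has depth at most
\begin{equation} \label{eq:depth}
(n+1)\,q\,(L+2)^{|\nu\setminus T|}.
\end{equation}
As $n$ is fixed, this is at most $D$ for all large $\lambda$. The construction
is by downward induction on $|T|$. It uses the fact that, since
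$F_e(\nu)=\nu$, every key in $\nu$ has a $\nu$-visible occurrence as data. For
$T=\nu$, the circuit simply reads these occurrences.

Suppose that $T\neq\nu$, and consider a $\nu$-visible occurrence as data of
some $k\in\nu\setminus T$. We find $j\in\nu\setminus T$ such that $d_j$ can be
computed from $(w,d_T)$.
\begin{itemize}
\item If the occurrence is $T$-visible, take $j=k$ and read $d_j$ directly.
\item Otherwise, consider the outermost enclosing encryption whose key is not
in $T$, and let $j$ be that key. Then $j\in\nu\setminus T$. This ciphertext is
$T$-visible, so we can read from it the envelope $E_j$ of $j$. Let
$C((w,d_T),x)$ be the circuit that runs $R_{T\cup\{j\}}$ with $x$ in place of
$d_j$, and outputs the second component of the value obtained for $j$. By the
induction hypothesis, $C((w,d_T),d_j)=r_j$, and $C$ has depth at most $D$. By
E4, $\widehat C((w,d_T),E_j)=d_j$.
\end{itemize}
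Let $R_T$ compute $d_j$ in this way and then run $R_{T\cup\{j\}}$. If the
latter has depth $\Delta$, then $R_T$ has depth at most
$nq+(q+L\Delta)+\Delta$, which gives (\ref{eq:depth}). Each of the at most $n$
stages is a polynomial time construction, so $R_\emptyset$ is the required
algorithm.

\emph{Proof of (2).} By symmetry, assume that $|\nu_e|\ge|\nu_{e'}|$. Keep the
notation above, and let $P=\pat(e,\nu)$. The keys that occur as data in $P$
are exactly those in $\nu$. Consider the following test on a string $w$.

Reject unless $w$ has the length of a sample of $\sem{e}$. Run
$R_\emptyset(w)$ to obtain candidate values $K_k$ for $k\in\nu$. Then traverse
$w$ according to $P$, splitting pairs and treating the other nodes as follows.
\begin{itemize}
\item At a bit, check that the value is that bit.
\item At a key $k$, check that the value is $K_k$, and note the envelope of
$K_k$.
\item At $\{P'\}_k$, note the envelope in the ciphertext, check that it is the
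envelope of $K_k$, decrypt with $K_k$, and continue with $P'$.
\item At $[s]_k$, note the envelope in the ciphertext.
\end{itemize}
This assigns an envelope to each occurrence of a key symbol in $P$. Accept if
all checks succeed, and two occurrences have equal envelopes exactly when they
are occurrences of the same symbol.

Except with negligible probability, distinct keys in a sample have distinct
first components, and hence distinct envelopes, by E3. Call such a sample
\emph{good}. By part (1), the test accepts every good sample of $\sem{e}$. We
show that if it accepts a good sample of $\sem{e'}$, then $e\cong e'$.

The length check implies that $e$ and $e'$ have the same shape, so their
positions correspond. By induction from the root, each string examined is the
true value at that position of $e'$. The only case to check is decryption.
There, $K_k$ has the same envelope as the key actually used, so by E3 it has
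the same first component, and decrypts correctly.

Since the sample is good, each noted envelope identifies the key symbol of
$e'$ at that position. The final check therefore gives an injection $\pi$ from
the key symbols of $P$ to those of $e'$, such that $e'$ has $\pi(k)$ wherever
$P$ has $k$. By injectivity, the ciphertexts that the test opens have keys in
$\pi(\nu)$, and those that it leaves closed do not. The bits examined also
agree. Thus
\[
\pi(P)=\pat(e',\pi(\nu)).
\]
Taking the keys that occur as data on each side, we get
$\pi(\nu)=F_{e'}(\pi(\nu))$. So $\pi(\nu)$ is a fixed point, and
$\pi(\nu)\subseteq\nu_{e'}$. As $|\nu|\ge|\nu_{e'}|$, these sets are equal.
Hence $\pi(P)=\pat(e',\nu_{e'})$, that is, $e\cong e'$.

The last assertion of the theorem follows from (2) and
Proposition~\ref{prop:sound}.
\end{proof}

Requiring authenticated encryption does not change the logic. We can append a
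message authentication code, under a further independent part of the key, and
the algorithms above can ignore it.

The exponent of the running time in Theorem~\ref{thm:complete} depends on the
expression. With public keys, all envelopes can be made visible from the
start, and E2 removes this dependence.

\begin{theorem} \label{thm:pke}
Assume LWE, and use the envelopes of Theorem~\ref{thm:env}, with their public
random string and polynomial bounds $N$ and $D$. Given a public key encryption
scheme $\Pi$, let $\Pi^+$ encrypt and decrypt as $\Pi$ does, but with keys
\[
\pk^+=(\pk,\Seal(\sk,r)),\qquad \sk^+=(\sk,r),
\]
where $r$ is uniform. If $\Pi$ is IND-CPA secure, or IND-CCA secure, then so
is $\Pi^+$. Given $n\le N$ public keys of $\Pi^+$, and any circuit of depth at
most $D$ that maps $(\sk_1,\ldots,\sk_n)$ to $(\sk^+_1,\ldots,\sk^+_n)$, one
polynomial time algorithm recovers all these secret keys.
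\end{theorem}

\begin{proof}
Neither security game uses $r$ outside the envelope. By E1, we may replace the
content of the envelope by zeros, and then the game reduces to that for $\Pi$.
Recovery is an instance of E2.
\end{proof}

The circuit may contain any published ciphertexts as constants. Suppose that
$\Pi$ lengthens messages by a fixed polynomial number of bits, and that pairs
are encoded by concatenation. For every expression $e$ with at most $N$
symbols, reading the $\nu_e$-visible keys takes a circuit of size polynomial
in $\lambda$ and $N$. With this polynomial as $D$, the theorem recovers
$\nu_e$ for all such expressions.

The theorem is not confined to the grammar of expressions. Suppose that each
of $n\le N$ users splits its key $\sk^+_i$ by threshold secret sharing, and
publishes the shares encrypted to the other users. Decryption and
reconstruction form a circuit of the required kind, for a suitable $D$. Every
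key is then exposed, although no user is corrupt.

\section{Related Work} \label{sec:related}

The reading of mutual conditions that we implement is that of Propositional
Contract Logic \cite{BZ10,BCDZ13}. Its elimination rule resembles L\"ob's
rule, which has been used to obtain cooperation between programs
\cite{BCF14}. These works determine what follows from conditions that are
openly stated. They do not withhold a signature until its condition is met.
Conditional release of a largest self-supporting set appears in allegation
escrows \cite{AKG20} and social assurance contracts \cite{Cas26}, where it is
carried out by an administrator or by a group of servers. Those systems also
aim to conceal who has submitted. Our clauses are public, and what is
concealed is whether a counterpart is genuine.

Abuse-freeness was introduced in \cite{GJM99}, for interactive protocols in
which a trusted party resolves disputes. Theorem~\ref{thm:cpt} has no such
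party. It does not prevent the last signer from completing the contract in
private, and so is consistent with the impossibility of fair exchange
\cite{EY80}.

Key cycles have been treated symbolically by strengthening the attacker
\cite{Lau02,Mic10} and by strengthening the encryption \cite{ABHS05}. The
completeness theorems of \cite{MW04,HG03} concern the least fixed point
patterns of \cite{AR02}, which an attacker can obtain by ordinary decryption.
For the coinductive logic, the closest results are the acyclic completeness
theorem of \cite{Mic19} and its extension in \cite{Wu25}. The language of
\cite{Mic19} also has pseudorandomly derived keys, which we do not consider.

Secure schemes that fail on a key cycle were constructed for length two in
\cite{ABBC10,CGH12}, and from LWE for any prescribed length in
\cite{AP16,KW16}. Lockable obfuscation gives counterexamples for cycles of
unbounded length \cite{GKW17,WZ17}, and a converse is proved in \cite{Klu22}.
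The device of obfuscating a homomorphic decryption circuit, with a lock stored
in the secret key, comes from this line of work. In a cycle, each key is
protected by one other key, so the ciphertexts can be composed in sequence.
Our results allow a key to be protected by several keys jointly, which calls
for several simultaneous hypotheses. Nested lockable obfuscation has been used
for multi-input predicate encryption \cite{AYY22,FFMV23}, where the nested
constructions are limited to constant arity. The new step in
Theorem~\ref{thm:env} is the elimination of keys one at a time from a
multi-key ciphertext, which avoids such nesting.

\section{Conclusion} \label{sec:concl}

The symmetric conditional statements that fail to form a contract in the logic
of signature can, under LWE, be made to form one by cryptographic means. Their
greatest fixed point can be released without giving away any other signature.
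For the same reason, the greatest fixed point is exactly what a symbolic
attacker must be allowed if encryption is assumed only to be IND-CPA secure.

Our constructions establish feasibility, and are far from practical. Several
questions remain. Counterparts grow with the bound $N$, and we do not know
whether LWE alone suffices to remove this bound or the public random string.
We have treated records that are fixed in advance, rather than chosen
adaptively. Completion also requires knowing which counterparts are genuine.
One can test a proposed collection by attempting to complete it, but we know
no efficient way, for general conditions, to find a self-supporting collection
hidden among blanks. Finally, it would be interesting to know whether
Theorem~\ref{thm:complete} follows from a weaker assumption, or extends to
pseudorandomly derived keys.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:lfp}]
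Let $X$ be the set of atoms $(A,p)$ of $R$ for which
$\Phi_R\rimp A\assents p$ is derivable. By the first two axioms, $\Phi_R$
implies that each agent assents to each formula that it has signed. In
particular, $U\subseteq X$. Suppose that $\gamma\prov(A,p)$ is a clause and
$X\models\gamma$. Then $\Phi_R\rimp\gamma^*$ is derivable. The third axiom and
normality give $\Phi_R\rimp A\assents\Phi_R$, and hence
$\Phi_R\rimp A\assents\gamma^*$. Since $A$ has signed $\gamma^*\rimp p$, we
get $(A,p)\in X$. Thus $F_R(X)\subseteq X$, so $\mu_R\subseteq X$.

For the converse, take a model with one world $w_A$ for each agent $A$, where
$p$ holds at $w_A$ exactly when $(A,p)\in\mu_R$. At every world, let
\begin{itemize}
\item $A\signs t$ hold if it is a conjunct of $\Phi_R$;
\item $A\assents\phi$ hold if $\phi$ holds at $w_A$;
\item $t\entails\phi$ hold if $\phi$ holds at $w_A$ for every $A$ that has
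signed $t$.
\end{itemize}
Both modal operators are normal, and the second and third axioms are
immediate. For the first, we need each formula signed by $A$ to hold at $w_A$.
This follows from $F_R(\mu_R)\subseteq\mu_R$, because $\gamma^*$ holds exactly
when $\mu_R\models\gamma$. So all derivable formulas hold in the model. The
formula $\Phi_R$ holds too, but $A\assents p$ fails when
$(A,p)\notin\mu_R$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mk}]
We use the following form of the scheme of \cite{CM15,MW16}. For polynomials
$N$ and $d$, LWE gives an IND-CPA public key bit encryption scheme whose
common parameter is a uniformly random matrix. Given $m\le N$ public keys, a
ciphertext under one of them can be \emph{expanded}, in polynomial time, to a
ciphertext under all $m$. A NAND circuit of depth at most $d$ can be evaluated
on expanded ciphertexts gate by gate. As in \cite{GSW13}, each gate takes a
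bit decomposition, a modular matrix product and a subtraction. Decryption with
the $m$ secret keys takes modular matrix--vector products and a rounding. With
the error distribution truncated, decryption is correct for all choices of
coins.

All objects in this base scheme have size polynomial in $\lambda$, $N$ and
$d$. The gate operation and decryption therefore have circuits of polynomial
size and depth polylogarithmic in $\lambda$. Take $d=\lambda$. For each binary
Boolean function $g$, the circuit
\[
B_g(\vec s,c,c')=g(\Dec(\vec s;c),\Dec(\vec s;c'))
\]
has polylogarithmic depth, so the base scheme can evaluate it. Nothing so far
depends on $D$.

In the new scheme, a user generates base key pairs $(p_t,s_t)$ for
$t=0,\ldots,D$. The secret key is $s_0$. The public key consists of all the
$p_t$ and, for $t\ge1$, an encryption of $s_t$ under $p_{t-1}$. A message is
encrypted bitwise under every $p_t$.

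For H1, note that $s_0$ is not encrypted anywhere, so all ciphertexts under
$p_0$ may be replaced by encryptions of zeros. The same then holds for $p_1$,
and so on.

For H2, arrange a circuit of depth $\Delta\le D$ in $\Delta$ layers, inserting
copy gates where needed. Start with the expanded encryptions of its inputs at
level $\Delta$. Suppose that the inputs of a gate $g$ are represented by
ciphertexts $c,c'$ at level $t$. Evaluate $B_g$ at level $t-1$, on the
published encryptions of the $m$ secret keys of level $t$ and on encryptions
of the bits of $c$ and $c'$. For the latter, select between two expanded
encryptions of $0$ and $1$, made with fixed coins. The result represents the
output of the gate at level $t-1$. The final ciphertexts are base ciphertexts
at level $0$, which proves both H2 and H3.

For H4, perform all the expansions and fixed encryptions in parallel at the
start. This takes polynomial depth, independent of $D$. Treat the bits of $y$
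by selection, as above. Each layer of $C$ then requires parallel evaluations
of circuits $B_g$. These have polylogarithmic depth, and each of their gates
is evaluated in polylogarithmic depth. So each layer adds depth at most
$\log^\kappa\lambda$, for a constant $\kappa$ independent of $D$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sound}]
We recall the argument of \cite{Mic10}. Interpret $[s]_k$ as an encryption
under $k$ of a string of zeros, of the length determined by $s$. Let $T_0$ be
the set of all keys of $e$, and let $T_{j+1}=F_e(T_j)$. This sequence
decreases to $\nu_e$, and $\pat(e,T_0)=e$. In $\pat(e,T_j)$, keys outside
$T_{j+1}$ occur only as subscripts. By IND-CPA security, all plaintexts under
these keys may be replaced by zeros, so
$\sem{\pat(e,T_j)}\approx\sem{\pat(e,T_{j+1})}$. Hence
$\sem{e}\approx\sem{\pat(e,\nu_e)}$, and likewise for $e'$. Renaming keys does
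not change the distribution of a pattern.
\end{proof}

\end{document}
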